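\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\title{Desynchronization in Time-Varying Dynamical Networks
And Its Dependence on the Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\it Abstract:} {\bf We ask how many nodes a directed
time-varying network with nonnegative weights needs in order to
destabilize a synchronous solution. Consider a linearly stable limit
cycle that weak constant coupling synchronizes to first order. Three
nodes suffice if the inner-coupling matrix is cyclic and the orbit lies
in no hyperplane; in the plane, this covers every nonscalar matrix.
Under weak coupling, the number is governed by explicit kernels
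$g_1,g_2,\ldots$, of which $g_1$ is the usual phase-reduction
coefficient. If $g_1,\ldots,g_{N-1}$ are positive, all uniformly
connected $N$-node networks below a common strength synchronize
locally. If one of them is negative somewhere, arbitrarily weak
$N$-node networks desynchronize. Finally, for $n$-dimensional nodes
with distinct positive diffusion rates, we find the exact worst growth
rate over networks of all sizes, and show that $2n+1$ nodes come
arbitrarily close to it.}

\section*{\centering I. INTRODUCTION}

In a diffusively coupled network, every node is pulled toward the nodes
that it observes. When the links are constant, the local stability of a
synchronous solution is decided by the eigenvalues of the coupling
configuration matrix [1,2]. When the nodes are oscillators and the links
are also weak, it is normally decided by one averaged coefficient of
the phase reduction [3]. In many networks, however, the links are
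directed and change with time.

L\"u and Chen [1] proposed a model for such networks. They proved a
necessary and sufficient condition for the synchronization of periodic
orbits over constant links, and remarked that it does not carry over to
time-varying links. Their decoupled criterion for the time-varying
model requires eigenvectors of fixed direction and an exponentially
stable solution, which excludes limit cycles. They also restricted
attention to nodes that have no Turing or other instability at large
coupling. These qualifications suggest a question. Which nodes can be
destabilized by the time variation of the links, and how many nodes does
this take?

Later work treats important classes of networks; see the survey [4].
If the inner-coupling matrix is a positive multiple of the identity, a
mild connectivity condition is enough [5,6]. For other matrices, there
are criteria for undirected graphs [7], fast switching [8] and commuting
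configuration matrices [9,10], as well as Floquet computations for given
directed schedules [11]. Directed links [12] and switching [13] can each
create Turing patterns, whereas contracting rectangles and diagonally
weighted norms exclude them [14,15]. The closest negative result that
we know is due to Tuna [16], who found unbounded trajectories of coupled
integrators when both the directed graph and a positive semidefinite
inner-coupling matrix vary with time. In our question, the node and a
constant inner-coupling matrix are given, and only the links may be
chosen.

We obtain three answers. The first two concern a linearly stable limit
cycle whose averaged phase-reduction coefficient is positive. Theorem 1
shows that three nodes can destabilize it whenever the inner-coupling
matrix is cyclic and the orbit lies in no hyperplane. For planar
oscillators, the scalar coupling of [5,6] is therefore the only one that
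works on all uniformly connected networks. Theorem 2 determines, apart
from a borderline case, the exact number of nodes needed when the
coupling must be arbitrarily weak. For Stuart--Landau oscillators, it
gives a size-dependent form of the Benjamin--Feir--Newell condition.
Theorem 3 concerns distinct positive diffusion rates. It shows that the
classical rectangle estimate gives the exact worst growth rate, already
for $2n+1$ nodes.

Section II sets up the model and proves three lemmas. Section III
contains the theorems and two examples, and Section IV lists what
remains open.

\section*{\centering II. A DIRECTED TIME-VARYING NETWORK MODEL}

\subsection*{A. The Model and Its Variational Equation}

We study the model of [1] with a constant inner-coupling matrix
$A\in\R^{n\times n}$, $n\ge2$, and nonnegative weights:
\begin{equation}\label{net}
\dot x_i=f(x_i)+\sum_{j\ne i}c_{ij}(t)A(x_j-x_i),\qquad i=1,\ldots,N.
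\end{equation}
Here $f$ is continuously differentiable, and the functions
$c_{ij}:\R\to[0,\infty)$ are bounded, piecewise continuous and
right-continuous. A {\it network} is a choice of $N$ and of these
functions. Node $i$ {\it follows} node $j$ when $c_{ij}(t)>0$. The
{\it strength} of the network is $\sup_{t,i}\sum_{j\ne i}c_{ij}(t)$.

Let $s(t)$ be a $T$-periodic solution of $\dot x=f(x)$. Put
$J(t)=Df(s(t))$, and let $\Psi(t,r)$ be the transition matrix of
$\dot u=J(t)u$. The linearization of (\ref{net}) at
$x_1=\cdots=x_N=s(t)$ is
\begin{equation}\label{var}
\dot y_i=J(t)y_i+\sum_{j\ne i}c_{ij}(t)A(y_j-y_i).
\end{equation}
The subspace $y_1=\cdots=y_N$ is invariant. If the weights are periodic
with a period that is a multiple of $T$, the Floquet multipliers of
(\ref{var}) modulo this subspace are called {\it transverse}.

\head{Definition 1:} [5] A network is {\it uniformly connected} if there
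are $\tau_0,\eps_0>0$ and a node, called the root, with the following
property. For every $t$, all nodes can be reached from the root along
edges $j\to i$ with $\int_t^{t+\tau_0}c_{ij}\ge\eps_0$.

\head{Definition 2:} A network {\it synchronizes} if there are
$M,\lambda,\eps_1>0$ such that, for all $t_0$ and $h$, every solution
with $\eps:=\max_i|x_i(t_0)-s(t_0+h)|\le\eps_1$ satisfies
\[
\max_i|x_i(t)-s(t+h')|\le M\eps e^{-\lambda(t-t_0)},\qquad t\ge t_0,
\]
for some $h'$ with $|h'-h|\le M\eps$. A network is
{\it desynchronizing} if it is periodic with a period that is a multiple
of $T$, all its weights are bounded below by a positive constant, and it
has a transverse multiplier of modulus greater than one.
\medskip

A desynchronizing network is thus a complete graph at every instant, so
its instability is not caused by a lack of connectivity. If $s$ is
linearly stable for an isolated node, the unstable manifold theorem gives
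solutions that start arbitrarily near the synchronous solution and whose
nodes separate by a fixed distance.

\subsection*{B. Mathematical Preliminaries}

Suppose that $s$ is nonconstant, that $1$ is a simple eigenvalue of
$\Psi(T,0)$, and that the other eigenvalues have modulus less than one.
We call such an $s$ a {\it linearly stable limit cycle}. Let $v=\dot s$,
and let $z$ be the periodic solution of $\dot z=-J^\top z$ with
$z^\top v=1$. Then $\Psi(t,r)v(r)=v(t)$ and
$z(t)^\top\Psi(t,r)=z(r)^\top$. The number $\theta(u)=z(t)^\top u$ is
the {\it phase} of a perturbation $u$ at time $t$.

By Floquet theory, there are real $2T$-periodic linear coordinates
$u=(\theta,w)\in\R\times\R^{n-1}$ in which
\begin{equation}\label{floq}
v=(1,0),\qquad \Psi(t,r)=\diag(1,e^{H(t-r)}),\qquad
|e^{H\tau}w|\le e^{-\beta\tau}|w|\quad(\tau\ge0),
\end{equation}
where $\beta>0$ and the norm is Euclidean. In particular,
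\begin{equation}\label{proj}
\Psi(t,r)=v(t)z(r)^\top+O(e^{-\beta(t-r)}),\qquad t\ge r.
\end{equation}

\head{Assumption 1:} $s$ is a linearly stable limit cycle, and
$\bar g:=\frac1T\int_0^Tz^\top Av\,dt>0$.
\medskip

This is the usual first-order condition for synchronization [3]. Indeed,
for small complex $\lambda$, the leading multiplier of
$\dot u=(J(t)-\lambda A)u$ is
\begin{equation}\label{mult}
1-\lambda T\bar g+O(|\lambda|^2).
\end{equation}
Hence this system is exponentially stable for all small $\lambda>0$.

\head{Definition 3:} For a real $n\times n$ matrix $B$ and times
$t_1\le\cdots\le t_k$, the {\it kernel of order $k$} is
\[
g_k^B(t_1,\ldots,t_k)=z(t_k)^\top B\,\Psi(t_k,t_{k-1})\,B\cdots
B\,\Psi(t_2,t_1)\,B\,v(t_1),
\]
with $k$ factors $B$. We write $g_k=g_k^A$, so that $g_1=z^\top Av$.
\medskip

Let $\cL_k^B(t)$ consist of $z(t)^\top$ and of all the row vectors
\[
z(t_j)^\top B\,\Psi(t_j,t_{j-1})\,B\cdots B\,\Psi(t_1,t),
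\qquad 1\le j\le k,\quad t\le t_1\le\cdots\le t_j .
\]
Their values on $v(t)$ are $1$ and values of $g_1^B,\ldots,g_k^B$.
For $\ell\in\cL_k^B(t)$ and $r\le t$,
\begin{equation}\label{concat}
\ell\,\Psi(t,r)\in\cL_k^B(r),\qquad
\ell\,\Psi(t,r)B\in\cL_{k+1}^B(r).
\end{equation}

A matrix is {\it cyclic} if each of its complex eigenvalues has
geometric multiplicity one, as happens when the eigenvalues are distinct.
A cyclic matrix has finitely many invariant subspaces, and it induces a
cyclic matrix on the quotient by any of them. The first lemma is in the
spirit of Hirsch's theorem that cooperative systems have no attracting
cycles [17]. It uses a moving cone, as in [18].

\head{Lemma 1:} Let $s$ be a linearly stable limit cycle that lies in no
affine hyperplane, and let $B$ be cyclic. Then some kernel $g_k^B$ takes
a negative value.

\head{Proof.} Suppose that all the kernels are nonnegative. Define the
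closed convex cones
\[
K(t)=\{u:\ \ell u\ge0\ \text{ for all $k$ and all }\ell\in\cL_k^B(t)\}.
\]
They are $T$-periodic, and $K(t)$ contains $v(t)$ but not $-v(t)$. By
(\ref{concat}), $BK(t)\subset K(t)$ and $\Psi(t,r)K(r)\subset K(t)$ for
$r\le t$. The set $\{(t,u):u\in K(t)\}$ is closed, because each $\ell$
changes continuously when $t,t_1,\ldots,t_j$ are shifted together.

Consider the $B$-invariant subspaces $E(t)=K(t)-K(t)$ and
$F(t)=K(t)\cap(-K(t))$. For $r\le t$, the matrix $\Psi(t,r)$ maps $E(r)$
injectively into $E(t)$. So $\dim E(t)$ is nondecreasing and periodic,
hence constant, and $E(t)=\Psi(t,0)E(0)$ is continuous in $t$. Since $B$
has finitely many invariant subspaces, $E(t)$ is a fixed subspace $E$.
In the same way, $F(t)$ is a fixed subspace $F$. As $E$ contains every
$v(t)$ and the orbit lies in no hyperplane, $E=\R^n$. As $v(t)\notin F$,
the space $\R^n/F$ is nonzero.

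The image $\bar K(t)$ of $K(t)$ in $\R^n/F$ is a closed convex cone that
has interior points and contains no line. It is invariant under the
induced matrix $\bar B$. A matrix that preserves such a cone has its
spectral radius $\varrho$ as an eigenvalue [19]. Let $p$ be the order of
the pole of the resolvent of $\bar B$ at $\varrho$, and put
\[
R=\lim_{\lambda\downarrow\varrho}(\lambda-\varrho)^p(\lambda I-\bar B)^{-1}\ne0 .
\]
The Neumann series shows that $R\bar K(t)\subset\bar K(t)$ for every
$t$. Moreover, $(\bar B-\varrho I)R=0$ and $\bar B$ is cyclic, so $R$ has
rank one. Write $Ru=\varphi(u)b$, with a linear functional
$\varphi\ne0$ and a vector $b\ne0$.

The sets $I_\pm=\{t:\pm b\in\bar K(t)\}$ are closed and disjoint. They
cover $\R$, since $\varphi$ does not vanish on all of $\bar K(t)$.
Regard $\varphi$ as a functional on $\R^n$. The function $\varphi(v(t))$
is the derivative of the nonconstant periodic function $\varphi(s(t))$,
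so it takes both signs. Applying $R$ to the image of $v(t)$ shows that
both $I_+$ and $I_-$ are nonempty. This contradicts the connectedness of
$\R$.\eop

The second lemma says that a single overshoot in phase can be turned
into exponential growth.

\head{Lemma 2:} Let Assumption 1 hold, let $\sigma>0$, and let $T_1$ be
a positive multiple of $T$. Take an $N$-node network on $[0,T_1]$, of
strength at most $\sigma$, in which node 1 follows no node. Suppose that
the solution of (\ref{var}) with initial value $(0,v(0),\ldots,v(0))$ has
$\theta(y_p(T_1))>1$ for some $p$. Then there is a desynchronizing
$N$-node network of strength at most $\sigma$.

\head{Proof.} Choose $\eps\in(0,\sigma]$ so that $\dot u=(J-\eps A)u$ is
exponentially stable. Append a stage whose length $T_2$ is a multiple of
$T$. In this stage, each node other than $1$ and $p$ follows $p$ with
weight $\eps$, and there are no other links. Repeat the two stages
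periodically.

Node 1 never follows another node, so the transverse system can be
identified with the restriction of (\ref{var}) to $y_1=0$. By
(\ref{proj}), as $T_2\to\infty$ the second stage tends to the map that
replaces each of $y_2,\ldots,y_N$ by $\theta(y_p)v(0)$. The transverse
monodromy therefore tends to a map with eigenvector
$(0,v(0),\ldots,v(0))$ and eigenvalue $\theta(y_p(T_1))>1$. Fix $T_2$ so
large that its spectral radius exceeds one. This remains true when every
$c_{ij}$ is replaced by $(1-\eps')c_{ij}+\eps'\sigma/N$ with small
$\eps'>0$.\eop

The third lemma is the standard passage from the linearization to the
nonlinear network.

\head{Lemma 3:} Let $s$ be a linearly stable limit cycle, and fix a
network. Suppose that there are $M,\lambda>0$ such that, for all $t_0$
and $h$, every solution of (\ref{var}) with $J(t+h)$ in place of $J(t)$
satisfies
\begin{equation}\label{lin}
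\max_i|y_i(t)-\mu v(t+h)|\le Me^{-\lambda(t-t_0)}\max_i|y_i(t_0)|,
\qquad t\ge t_0,
\end{equation}
for some $\mu\in\R$. Then the network synchronizes.

\head{Proof.} Choose $L$ with $Me^{-\lambda L}\le1/4$. Take a solution of
(\ref{net}) whose deviation from $s(t_0+h)$ has size $\eps$, and let $y$
be the solution of the linearization with the same initial deviation.
Taking $t=t_0$ in (\ref{lin}) gives $\mu=O(\eps)$. On $[t_0,t_0+L]$,
\[
x_i(t)=s(t+h)+y_i(t)+o(\eps),\qquad
s(t+h)+\mu v(t+h)=s(t+h+\mu)+O(\eps^2).
\]
These estimates are uniform in $t_0$ and $h$, because the weights are
bounded and the orbit is compact. For small $\eps$, the deviation from
$s(t+h+\mu)$ at $t=t_0+L$ is thus at most $\eps/2$. Iterating, we find
that the deviations and the successive shifts decrease
geometrically.\eop

\section*{\centering III. SYNCHRONIZATION AND DESYNCHRONIZATION CRITERIA}

\subsection*{A. Periodic Orbits in Three-Node Networks}

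We first place no bound on the strength.

\head{Theorem 1:} Let Assumption 1 hold.
\begin{itemize}
\item[(i)] If $A$ is cyclic and $s$ lies in no affine hyperplane, then
there is a desynchronizing $N$-node network for every $N\ge3$.
\item[(ii)] If $n=2$, then either $A$ is a multiple of the identity and
every uniformly connected network synchronizes, or there is a
desynchronizing three-node network.
\end{itemize}

\head{Proof.} (i) For small $h>0$, the matrix $B=e^{-hA}$ is cyclic. By
Lemma 1, $g_k^B(t_1,\ldots,t_k)<0$ for some $k$ and some times. By
continuity and periodicity, we may take $0<t_1<\cdots<t_k<T_1$, where
$T_1$ is a multiple of $T$. Let $c(t)$ equal $h/\eps$ on each interval
$[t_l,t_l+\eps)$ and zero elsewhere. Let $U$ be the transition matrix of
$\dot u=(J(t)-c(t)A)u$ over $[0,T_1]$. As $\eps\to0$,
\[
U\to\Psi(T_1,t_k)\,B\,\Psi(t_k,t_{k-1})\cdots B\,\Psi(t_1,0).
\]
We can therefore fix $\eps$ so that $z(0)^\top Uv(0)=-\delta<0$. In other
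words, one link with a nonnegative weight can reverse the sign of a phase
difference.

Start (\ref{var}) at $(0,v(0),\ldots,v(0))$. First let node 3 follow
node 1 with a small constant weight for many whole periods, with no
other links. By (\ref{mult}), this takes $y_3$ to a vector $\xi$ as small
as we wish, while $y_2(t)=v(t)$. Next, let node 3 follow node 2 with the
weight $c(t)$, translated to begin at the present time. At the end of
this stage,
\[
y_3=v(0)+U(\xi-v(0)),\qquad \theta(y_3)=1+\delta+z(0)^\top U\xi>1 .
\]
Lemma 2 now gives the required network.

(ii) A nonconstant periodic orbit cannot lie in a line, and a nonscalar
$2\times2$ matrix is cyclic. So (i) applies unless $A=aI$, in which case
$a=\bar g>0$. The transition matrix of (\ref{var}) is then
$\Phi\otimes\Psi$, where $\Phi$ is that of the scalar system
$\dot\xi_i=a\sum_{j\ne i}c_{ij}(t)(\xi_j-\xi_i)$. For a uniformly
connected network, Moreau's theorem [5] states that the solutions of this
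system converge to consensus exponentially, uniformly in the initial
time. Together with (\ref{proj}), this gives (\ref{lin}), and Lemma 3
applies.\eop

\head{Remarks:} In general, both the third node and the direction of the
links are needed. Let $A$ be close to $I$. In the coordinates
(\ref{floq}), its symmetric part is then positive definite at all times.
Hence $|y_1-y_2|^2$ is nonincreasing when $N=2$, and $\sum_i|y_i|^2$ is
nonincreasing for every $N$ when $c_{ij}=c_{ji}$. No two-node network and
no undirected network is desynchronizing for such an $A$. Nevertheless,
Theorem 1 allows matrices arbitrarily close to $I$.

\subsection*{B. Periodic Orbits in Weakly Coupled Networks}

The preceding construction uses strong pulses. For weak links, the number
of nodes needed is set by the first kernel that fails to be positive.

\head{Theorem 2:} Let Assumption 1 hold, and let $N\ge2$.
\begin{itemize}
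\item[(i)] If one of $g_1,\ldots,g_{N-1}$ takes a negative value, then for
every $\sigma>0$ there is a desynchronizing $N$-node network of strength
at most $\sigma$. This is the case for all large $N$ if $A$ is cyclic and
$s$ lies in no affine hyperplane.
\item[(ii)] If $g_1,\ldots,g_{N-1}$ are positive everywhere, then there is
$\sigma_0>0$ such that every uniformly connected $N$-node network of
strength at most $\sigma_0$ synchronizes. The number $\sigma_0$ depends
only on $f$, $s$, $A$ and $N$, and not on the constants $\tau_0,\eps_0$ of
Definition 1.
\end{itemize}

\head{Proof.} (i) Let $g_k(t_1,\ldots,t_k)<0$ with $k\le N-1$. As before,
we may take $0<t_1<\cdots<t_k<T_1$, where $T_1$ is a multiple of $T$. For
$l=1,\ldots,k$, let node $l+1$ follow node $l$ with weight $\sigma$
during $[t_l,t_l+\eps)$. There are no other links.

Let $y$ start at $(0,v(0),\ldots,v(0))$, and put $u_i=v-y_i$. Then $u$
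solves (\ref{var}), $u_1=v$, and $u_{l+1}$ vanishes until time $t_l$. For
small $\eps$ and $t_l+\eps\le t\le T_1$, variation of constants gives
\[
u_{l+1}(t)=\sigma\eps\,\Psi(t,t_l)Au_l(t_l)+O(\eps^2|u_l(t_l)|).
\]
By induction on $l$,
\[
\theta(y_{k+1}(T_1))=1-(\sigma\eps)^kg_k(t_1,\ldots,t_k)+O(\eps^{k+1}),
\]
which exceeds one for small $\eps$. Lemma 2 gives the network, and
Lemma 1 gives the last assertion.

(ii) We build $N$ nested cones and show that the node with the $m$th
largest phase stays close to the $m$th cone. This keeps all phases
positive. We then adapt the shrinking-interval argument of consensus
theory [5].

Let $\gamma$ be the infimum of $1$ and of all values of
$g_1,\ldots,g_{N-1}$. Then $\gamma>0$. To see this, take any sequence of
arguments of $g_k$. Along a subsequence, each $t_l$ converges modulo $T$,
and each gap $t_{l+1}-t_l$ converges or tends to infinity. By
(\ref{proj}), $g_k$ tends to a product of values of kernels of order at
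most $k$, and this product is positive.

From now on we use the coordinates (\ref{floq}), in which $A$ becomes a
continuous periodic matrix $A(t)$. Put
\[
a=\max\{1,\sup_t\|A(t)\|\},\qquad \gamma_m=\gamma(2a)^{1-m},
\]
\[
\kappa=\frac{\gamma_N}{2},\qquad \eta=\frac{\kappa}{2a^N},\qquad
\sigma_0=\frac{\beta\eta\kappa^2}{28a}.
\]
Every $\ell\in\cL^A_{N-1}(t)$ satisfies $\|\ell\|\le a^N$ and
$\ell v\ge\gamma$.

\medskip\noindent{\it Step 1: The cones.} Let
$K_1(t)=\{\theta v:\theta\ge0\}$. Given $K_m$, define, for
$\theta(u)\ge0$,
\[
\delta_m(t,u)=\min\{|u-u'|:\ u'\in K_m(t),\ \theta(u')=\theta(u)\},
\]
and let $K_m^+(t)=\{u:\theta(u)\ge0,\ \delta_m(t,u)\le\eta\,\theta(u)\}$.
For $m<N$, let $K_{m+1}(t)$ be the closed convex cone generated by
$K_m^+(t)$ and by all the sets $\Psi(t,r)A(r)K_m^+(r)$ with $r\le t$.
Thus
\begin{equation}\label{nest}
K_m(t)\subset K_m^+(t)\subset K_{m+1}(t),\qquad
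A(t)K_m^+(t)\subset K_{m+1}(t).
\end{equation}
We claim that, for $1\le m\le N$ and $\ell\in\cL^A_{N-m}(t)$,
\begin{equation}\label{margin}
\ell u\ge\gamma_m|u|\ \text{ on }K_m(t),\qquad
\ell u\ge\tfrac12\gamma_m|u|\ \text{ on }K_m^+(t).
\end{equation}
The first inequality holds for $m=1$. For each $m$ it implies the second,
since any $u\in K_m^+(t)$ is within $\eta|u|$ of $K_m(t)$, and
$\gamma_m\eta+a^N\eta\le\kappa\le\gamma_m/2$. Now let $m<N$ and
$\ell\in\cL^A_{N-m-1}(t)$. By the second inequality, (\ref{concat}) and
$\|\Psi(t,r)A(r)\|\le a$, every generator $u$ of $K_{m+1}(t)$ satisfies
$\ell u\ge\gamma_{m+1}|u|$. This inequality defines a closed convex cone,
so it holds on $K_{m+1}(t)$. The claim follows by induction.

Taking $\ell=z^\top$ and $\ell=z^\top A$ in (\ref{margin}), we obtain
\begin{equation}\label{bounds}
|u|\le\theta(u)/\kappa\ \text{ on }K_N^+(t),\qquad
\theta(A(t)u)\ge\kappa\,\theta(u)\ \text{ on }K_{N-1}^+(t).
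\end{equation}
The section $D_m(t)=\{w:(1,w)\in K_m(t)\}$ contains $0$ and lies in the
ball of radius $1/\kappa$. Since
$\delta_m(t,(\theta,w))=\operatorname{dist}(w,\theta D_m(t))$, the
function $\delta_m$ is Lipschitz in $u$ with constant $2/\kappa$.

It is also continuous in $t$. Indeed, let $D_m^+$ be the closed
$\eta$-neighborhood of $D_m$, and let $\phi_r$ be the fractional linear
map induced by $A(r)$ on the section $\theta=1$. Then $D_{m+1}(t)$ is the
closed convex hull of $D_m^+(t)$ and the sets
$e^{H\tau}\phi_{t-\tau}(D_m^+(t-\tau))$, $\tau\ge0$. The denominators of
these maps are at least $\kappa$ by (\ref{bounds}). By induction, each
$D_m(t)$ is uniformly continuous in the Hausdorff metric.

Finally, for $r\le t$, $\theta(u)\ge0$ and $\xi\in K_m(r)$,
\begin{equation}\label{contr}
\delta_m\big(t,\Psi(t,r)(u+\xi)\big)\le e^{-\beta(t-r)}\delta_m(r,u).
\end{equation}
This follows from (\ref{floq}) and the inclusion
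$\Psi(t,r)K_m(r)\subset K_m(t)$. The inclusion is clear for $m=1$. If it
holds for $K_m$, then (\ref{contr}) gives it for $K_m^+$, and hence for
$K_{m+1}$.

\medskip\noindent{\it Step 2: An invariant set.} Let the strength be at
most $\sigma_0$. For a solution of (\ref{var}), put
$\theta_i=\theta(y_i)$, and rank these phases as
$\theta_{(1)}\ge\cdots\ge\theta_{(N)}$, breaking ties arbitrarily. Call
the solution {\it regular} at time $t$ if $\theta_{(N)}(t)>0$ and
\[
q(t):=\max_{1\le i,m\le N}\frac{\delta_m(t,y_i(t))}{\theta_{(m)}(t)}<\eta .
\]
At such a time, the node of rank $m$ lies in $K_m^+(t)$. Thus
$|y_j|\le\theta_j/\kappa$ for all $j$, and
$\theta(Ay_j)\ge\kappa\theta_j$ unless $j$ has rank $N$. If $j$ has rank
$N$, then $\theta_j\le\theta_i$ for every $i$, and so
$\theta(Ay_j)\ge\kappa\theta_j-2a\theta_i/\kappa$. The right derivative of
$\theta_i$ is $\sum_{j\ne i}c_{ij}[\theta(Ay_j)-\theta(Ay_i)]$. Therefore
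\begin{equation}\label{phase}
\dot\theta_i\ge-b\,\theta_i+\kappa\sum_{j\ne i}c_{ij}\theta_j,
\qquad b=3a\sigma_0/\kappa .
\end{equation}
In particular, $\theta_{(m)}(t+\tau)\ge(1-b\tau-o(\tau))\theta_{(m)}(t)$
as $\tau\downarrow0$.

Suppose also that $\delta_m(t,y_i)>0$. By (\ref{nest}), every node $j$ of
rank less than $m$ has both $y_j$ and $Ay_j$ in $K_m(t)$. Hence node $i$
has rank at least $m$. Its coupling term can be written as $\xi+\xi'$,
where
\[
\xi=\sum_{\operatorname{rank}(j)<m}c_{ij}Ay_j\in K_m(t),\qquad
|\xi'|\le2a\sigma_0\theta_{(m)}/\kappa .
\]
We have $y_i(t+\tau)=\Psi(t+\tau,t)(y_i(t)+\tau\xi+\tau\xi')+o(\tau)$. By
(\ref{contr}) and the Lipschitz bound, the upper right derivative satisfies
\[
D^+\delta_m(t,y_i(t))\le-\beta\,\delta_m(t,y_i(t))
+4a\sigma_0\theta_{(m)}/\kappa^2 .
\]
Apply this to the pairs $(i,m)$ that attain the maximum in $q$. At any
regular time with $q>0$, we get
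\[
D^+q\le-\beta q+bq+4a\sigma_0/\kappa^2
\le-\beta q+7a\sigma_0/\kappa^2=-\beta q+\beta\eta/4 .
\]
So the continuous function $q$ decreases at rate at least $\beta\eta/4$
while $\eta/2\le q<\eta$. By (\ref{phase}), no phase reaches zero in finite
time. Consequently, a solution that is regular at time $t$ remains
regular, and it has $q\le\eta/2$ from time $t+2/\beta$ on.

\medskip\noindent{\it Step 3: Convergence.} Let $y$ be any nonzero
solution of (\ref{var}). Say that an interval $[\mu_-,\mu_+]$
{\it brackets} $y$ at time $t$ if both solutions $(y_i-\mu_-v)_i$ and
$(\mu_+v-y_i)_i$ are regular at $t$. By Step 2, it then brackets $y$ at all
later times. Since $\delta_m(t,(\theta,w))\le|w|$, the interval with
endpoints $\pm3\max_i|y_i(t_0)|/\eta$ brackets $y$ at time $t_0$.

Suppose that an interval of length $\Delta$ brackets $y$ at time $t$. At
each node, the phases of the two regular solutions add up to $\Delta$. One
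of them therefore has phase at least $\Delta/2$ at the root. By symmetry,
assume that it is $(y_i-\mu_-v)_i$, and let $\theta_i$ denote its phases.

By (\ref{phase}), the functions
$\tilde\theta_i(r)=e^{b(r-t)}\theta_i(r)$ are nondecreasing for $r\ge t$,
with derivatives at least $\kappa\sum_{j\ne i}c_{ij}\tilde\theta_j$. Let
$\omega=\min\{1,\kappa\eps_0\}$, and consider the set of nodes with
$\tilde\theta_i(t+l\tau_0)\ge\omega^l\Delta/2$. It contains the root for
$l=0$. By Definition 1, it gains a node whenever $l$ increases by one,
until it contains all nodes. Put
\[
L=\max\{(N-1)\tau_0,\,2/\beta\},\qquad c_0=\tfrac12e^{-bL}\omega^{N-1}.
\]
At time $t+L$, all the phases are at least $c_0\Delta$, and $q\le\eta/2$.

Now increase $\mu_-$ by $c_0\eta\kappa\Delta/8$. This lowers each
$\theta_{(m)}$ by at most $\theta_{(m)}/8$ and raises each $\delta_m$ by at
most $\eta\theta_{(m)}/4$. The new value of $q$ is at most $6\eta/7$. Hence
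a subinterval of length $(1-c_0\eta\kappa/8)\Delta$ brackets $y$ at time
$t+L$.

Repeating this, we obtain nested intervals that shrink geometrically to a
point $\mu$. When one of them, of length $\Delta$, brackets $y$,
(\ref{bounds}) gives $|y_i-\mu v|\le2\Delta/\kappa$. This proves
(\ref{lin}) for $h=0$. The constants depend on the network only through
$N$, $\tau_0$ and $\eps_0$. Shifting the orbit by $h$ is equivalent to
shifting the weights in time, so (\ref{lin}) holds for all $h$ with the
same constants. Lemma 3 finishes the proof.\eop

\head{Remarks:} 1) For small $\sigma$, the instability in Theorem 2(i) is
due entirely to the time variation. The nonzero Laplacian eigenvalues of
an $N$-node digraph of strength at most $\sigma$ satisfy
$|\lambda|\le2\sigma$ and $|\arg\lambda|\le\pi/2-\pi/N$ [20]. By
(\ref{mult}), the transverse system becomes stable if the weights are
frozen at any instant, or replaced by their time averages.

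2) Coupling through one variable, $A=\diag(1,0,\ldots,0)$, is not cyclic for
$n\ge3$. Still, if $f$ is analytic and Assumption 1 holds, then three nodes
suffice at arbitrarily small strength. In this case, $g_1=z_1v_1$ has
isolated zeros, and $g_2(t_1,t_2)=z_1(t_2)\Psi_{11}(t_2,t_1)v_1(t_1)$. The
component $v_1$ has mean zero, so it changes sign at some time $t_*$. If
$g_1\ge0$ everywhere, then $g_2<0$ for $t_1<t_*<t_2$ close to $t_*$.

\subsection*{C. The Worst Growth Rate and Stable Equilibria}

We now turn to the assumption in [1] that no Turing instability occurs.
Here $s$ is any $T$-periodic solution, possibly an equilibrium, and
Assumption 1 is not needed. Suppose that $A$ has distinct positive
eigenvalues, and choose coordinates in which
\begin{equation}\label{diag}
A=\diag(a_1,\ldots,a_n),\qquad 0<a_1<\cdots<a_n .
\end{equation}
Define $\hat J(t)$ by $\hat J_{kk}=J_{kk}$ and $\hat J_{kl}=|J_{kl}|$ for
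$k\ne l$. Let $\hat\Psi$ be its transition matrix, and let
$e^{\hat\lambda T}$ be the spectral radius of $\hat\Psi(T,0)$. For an
equilibrium, $\hat\lambda$ is the largest real eigenvalue of $\hat J$.

Part (i) below and the stability assertion in (iii) are the classical
rectangle estimates; compare [14,15]. The contribution is their converse.

\head{Theorem 3:} Let (\ref{diag}) hold.
\begin{itemize}
\item[(i)] In every network, the spreads $d_k=\max_iy_{ik}-\min_iy_{ik}$ of
a solution of (\ref{var}) satisfy $d(t)\le\hat\Psi(t,t_0)d(t_0)$
componentwise for $t\ge t_0$.
\item[(ii)] For every $N\ge2n+1$ and $\lambda<\hat\lambda$, some
$T$-periodic $N$-node network, with all weights bounded below by a positive
constant, has a transverse multiplier of modulus greater than
$e^{\lambda T}$.
\item[(iii)] Let $s$ be an equilibrium. If $\hat\lambda<0$, the synchronous
equilibrium is locally exponentially stable in every network. If
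$\hat\lambda>0$, there is a desynchronizing network with $2n+1$ nodes.
\end{itemize}

\head{Proof.} (i) The $k$th component of the coupling term is nonpositive
at a node that maximizes $y_{ik}$, and nonnegative at a node that minimizes
it. Hence $D^+d\le\hat Jd$. The off-diagonal entries of $\hat J$ are
nonnegative, so the comparison principle applies.

(ii) For $i\ne j$ and $h\ge0$, let $O_{ij}(h)$ be the linear map on
$\R^{nN}$ that replaces $y_i$ by $y_j+e^{-hA}(y_i-y_j)$ and leaves the other
nodes unchanged. It is the limit of the transition matrix of (\ref{var})
when node $i$ follows node $j$ with weight $h/\eps$ for a time $\eps\to0$.
Let $\mathcal S$ be the closed semigroup generated by these maps. It
contains $O_{ij}(\infty)$, which copies $y_j$ into node $i$.

Insert finitely many elements of $\mathcal S$ into the uncoupled evolution
over $[0,T]$. The resulting map is a limit of monodromy matrices of
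$T$-periodic networks, whose weights can be taken bounded below by positive
constants. It is therefore enough to find such a map with transverse
spectral radius greater than $e^{\lambda T}$.

Reserve one node $o$ as an auxiliary node. For distinct $i,j\ne o$, apply
$O_{oj}(\infty)$, then $O_{oi}(h)$, and then $O_{io}(\infty)$. Only nodes $i$
and $o$ change, they end with the same value, and
\[
y_i-y_j\ \longmapsto\ (I-e^{-hA})(y_i-y_j).
\]
Given $k<n$, choose $a_*\in(a_k,a_{k+1})$ and repeat this operation
$\nu=\lceil e^{ha_*}\rceil$ times. As $h\to\infty$,
\[
(1-e^{-ha_l})^\nu\to0\quad(l\le k),\qquad
(1-e^{-ha_l})^\nu\to1\quad(l>k).
\]
So $\mathcal S$ contains a map that copies exactly the first $k$
coordinates of node $j$ into node $i$, and otherwise changes only node $o$.
For $k=n$, we use $O_{ij}(\infty)$.

Apply such maps in the order $k=n,n-1,\ldots,1$. In this way, node $i$ can
take its $k$th coordinate from any prescribed node $j_k\notin\{i,o\}$, for
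all $k$ at once. By omitting the first map, we may also allow $j_n=i$.

Label $2n$ of the remaining nodes $p_1,\ldots,p_n,q_1,\ldots,q_n$. Let $P$
be the transition matrix of an isolated node over a subinterval of
$[0,T]$, and let $|P|$ be the matrix of absolute values of its entries.
Choose diagonal matrices $S_k$ with diagonal entries $\pm1$ such that the
$k$th rows of $PS_k$ and $|P|$ agree. Suppose that
$(y_{p_n},y_{q_n})=(\xi,-\xi)$ at the start of the subinterval. Perform the
following steps, which do not depend on $\xi$.
\begin{enumerate}
\item For $k<n$, take coordinates from $p_n$ and $q_n$ to make
$(y_{p_k},y_{q_k})=(S_k\xi,-S_k\xi)$.
\item Take coordinates from $p_1$ and $q_1$ to make
$(y_{p_n},y_{q_n})=(S_n\xi,-S_n\xi)$.
\item Let the nodes evolve without links over the subinterval. The $k$th
coordinates of $p_k$ and $q_k$ become $(|P|\xi)_k$ and $-(|P|\xi)_k$.
\item For every $k$, let $p_n$ take its $k$th coordinate from $p_k$, and let
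$q_n$ take its $k$th coordinate from $q_k$.
\end{enumerate}
At the end, $(y_{p_n},y_{q_n})=(|P|\xi,-|P|\xi)$.

Do this on $m$ equal subintervals of $[0,T]$, with transition matrices
$P_1,\ldots,P_m$, and put $G=|P_m|\cdots|P_1|$. After $j$ periods,
$y_{p_n}-y_{q_n}=2G^j\xi$. Since $\xi$ is arbitrary, the transverse spectral
radius is at least that of $G$. Finally,
$|\Psi(t+\tau,t)|=I+\tau\hat J(t)+o(\tau)$ uniformly in $t$, so
$G\to\hat\Psi(T,0)$ as $m\to\infty$. This proves (ii).

(iii) If $\hat\lambda<0$, then $\xi=\int_0^\infty e^{\hat Jt}(1,\ldots,1)^\top dt$
has positive entries, and $\hat J\xi=-(1,\ldots,1)^\top$. Put
$V=\max_{i,k}|x_{ik}-s_k|/\xi_k$. The sign argument of (i) gives
$D^+V\le-V/\max_k\xi_k+o(V)$, uniformly over all networks. If
$\hat\lambda>0$, apply (ii) with $\lambda=0$.\eop

\subsection*{D. Two Examples}

\head{Example 1:} Identify $\R^2$ with $\mathbb C$, and take the
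Stuart--Landau oscillator
\[
\dot x=\mathrm ix+(1+\mathrm i\tan\chi)(1-|x|^2)x,\qquad |\chi|<\pi/2,
\]
with $s(t)=e^{\mathrm it}$. Let $A$ be multiplication by
$e^{\mathrm i\alpha}$, where $0<\alpha<\pi/2+\chi$. A perturbation
$u=(\rho+\mathrm i\phi)e^{\mathrm it}$ of an isolated node obeys
$\dot\rho=-2\rho$ and $\dot\phi=-2\rho\tan\chi$. Its phase is
$\theta=\phi-\rho\tan\chi$. Writing $u=|u|e^{\mathrm i\psi}v$, we have
$\theta=|u|\cos(\psi-\chi)/\cos\chi$. Thus $g_1$ is a positive constant, and
Assumption 1 holds.

The uncoupled flow moves $(\rho,\phi)$ along a segment toward $(0,\theta)$.
If $0\le\psi<\pi/2+\chi$, it therefore keeps $\psi$ nonnegative and does not
increase it. Each factor $A$ adds $\alpha$ to $\psi$. Hence
$g_1,\ldots,g_k$ are positive when $k\alpha<\pi/2+\chi$. On the other hand,
$g_k(t,\ldots,t)=\cos(k\alpha-\chi)/\cos\chi$ is negative for the least $k$
with $k\alpha>\pi/2+\chi$.

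By Theorem 2, all sufficiently weak uniformly connected $N$-node networks
synchronize if
\begin{equation}\label{bf}
(N-1)\,\alpha<\frac\pi2+\chi ,
\end{equation}
and arbitrarily weak desynchronizing networks exist if the inequality is
strictly reversed. For $N=2$ and $\alpha<\pi/2$, (\ref{bf}) is the
Benjamin--Feir--Newell condition $1+\tan\alpha\tan\chi>0$ [3].

For instance, let $\chi=0$ and $\alpha=\pi/9$. The least number of nodes
that can be desynchronized at arbitrarily small strength is six. With no
bound on the strength it is three, by Theorem 1 and the fact that
$|y_1-y_2|$ is nonincreasing when $N=2$.

\head{Example 2:} Take the stable focus $f(x)=Jx$, with
\[
J=\begin{pmatrix}-1&-\Omega\\ \Omega&-1\end{pmatrix},\qquad
A=\diag(1,1+\eps),\qquad \Omega,\eps>0 .
\]
For $\operatorname{Re}\lambda\ge0$, the Hermitian part of $J-\lambda A$ is at
most $-I$. So the origin is exponentially stable in every constant network,
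directed or not. The function $\sum_i|x_i|^2$ shows the same for every
undirected time-varying network. However, $\hat\lambda=\Omega-1$. By Theorem
3, a directed time-varying network of five nodes destabilizes the origin
whenever $\Omega>1$, no matter how small $\eps$ is. For $\Omega<1$, no network
of any size does so.

\section*{\centering IV. CONCLUSIONS}

The synchronization of periodic orbits over constant links, characterized
in [1], can be destroyed by very small time-varying networks. Under
Assumption 1, three nodes suffice for every cyclic inner-coupling matrix
and every orbit that lies in no hyperplane. Under weak coupling, an $N$-node
network is sensitive to the signs of the first $N-1$ kernels, whereas
first-order phase reduction records only $g_1$. For distinct positive
diffusion rates, networks of $2n+1$ nodes already have the worst growth
rate as their supremum.

Our desynchronizing networks are timed to the given orbit, and their
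instability may be slow. Those of Theorems 1 and 3 may also need large
weights. We have not settled the case in Theorem 2 where the kernels are
nonnegative but have zeros, or the case $\hat\lambda=0$ in Theorem 3(iii).
Nor do we know whether $2n+1$ is the least possible number of nodes in
Theorem 3(ii).

\section*{\centering REFERENCES}
\begingroup\parindent=0pt\parskip=3pt

[1] J. L\"u and G. Chen, ``A time-varying complex dynamical network model
and its controlled synchronization criteria,'' {\it IEEE Trans. Autom.
Control}, vol. 50, pp. 841--846, 2005.

[2] L. M. Pecora and T. L. Carroll, ``Master stability functions for
synchronized coupled systems,'' {\it Phys. Rev. Lett.}, vol. 80,
pp. 2109--2112, 1998.

[3] Y. Kuramoto, {\it Chemical Oscillations, Waves, and Turbulence}.
Berlin: Springer, 1984.

[4] D. Ghosh {\it et al.}, ``The synchronized dynamics of time-varying
networks,'' {\it Phys. Rep.}, vol. 949, pp. 1--63, 2022.

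[5] L. Moreau, ``Stability of continuous-time distributed consensus
algorithms,'' {\it Proc. 43rd IEEE Conf. Decision and Control},
pp. 3998--4003, 2004.

[6] L. Scardovi and R. Sepulchre, ``Synchronization in networks of identical
linear systems,'' {\it Automatica}, vol. 45, pp. 2557--2562, 2009.

[7] V. N. Belykh, I. V. Belykh and M. Hasler, ``Connection graph stability
method for synchronized coupled chaotic systems,'' {\it Physica D},
vol. 195, pp. 159--187, 2004.

[8] D. J. Stilwell, E. M. Bollt and D. G. Roberson, ``Sufficient conditions
for fast switching synchronization in time-varying network topologies,''
{\it SIAM J. Appl. Dyn. Syst.}, vol. 5, pp. 140--156, 2006.

[9] Y. Zhang and S. H. Strogatz, ``Designing temporal networks that
synchronize under resource constraints,'' {\it Nature Commun.}, vol. 12,
3273, 2021.

[10] R. Jeter, A. Boateng, M. Porfiri and I. Belykh, ``Rate-selective
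synchronization in switching networks: when timing meets structure,''
arXiv:2611.03355, 2026.

[11] W. Segnou, T. Carletti and D. Ghosh, ``Global synchronization in
time-varying directed higher-order networks,'' arXiv:2610.17150, 2026.

[12] M. Asllani, J. D. Challenger, F. S. Pavone, L. Sacconi and D. Fanelli,
``The theory of pattern formation on directed networks,'' {\it Nature
Commun.}, vol. 5, 4517, 2014.

[13] J. Petit, B. Lauwens, D. Fanelli and T. Carletti, ``Theory of Turing
patterns on time varying networks,'' {\it Phys. Rev. Lett.}, vol. 119,
148301, 2017.

[14] K. N. Chueh, C. C. Conley and J. A. Smoller, ``Positively invariant
regions for systems of nonlinear diffusion equations,'' {\it Indiana Univ.
Math. J.}, vol. 26, pp. 373--392, 1977.

[15] Z. Aminzare and E. D. Sontag, ``Logarithmic Lipschitz norms and
diffusion-induced instability,'' {\it Nonlinear Anal.}, vol. 83,
pp. 31--49, 2013.

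[16] S. E. Tuna, ``Sufficient conditions on observability grammian for
synchronization in arrays of coupled time-varying linear systems,''
arXiv:0811.3496, 2008.

[17] M. W. Hirsch, ``Systems of differential equations that are competitive
or cooperative II: Convergence almost everywhere,'' {\it SIAM J. Math.
Anal.}, vol. 16, pp. 423--439, 1985.

[18] F. Forni and R. Sepulchre, ``Differentially positive systems,''
{\it IEEE Trans. Autom. Control}, vol. 61, pp. 346--359, 2016.

[19] G. Birkhoff, ``Linear transformations with invariant cones,''
{\it Amer. Math. Monthly}, vol. 74, pp. 274--276, 1967.

[20] R. Agaev and P. Chebotarev, ``On the spectra of nonsymmetric Laplacian
matrices,'' {\it Linear Algebra Appl.}, vol. 399, pp. 157--168, 2005.

\endgroup
\end{document}
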